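\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bbm,tikz,paralist}

\newcommand{\One}{\mathbbm{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\trans}[1]{\xrightarrow{#1}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\probe}{probe}
\DeclareMathOperator{\chk}{check}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Testing Deterministic Finite State Machines with Timeouts:\\ Test Length and Integer Factoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A timeout lets a finite state machine change state while no input arrives, and a loop of timeouts lets it do so forever. In this paper we ask what such loops cost a tester. We consider complete deterministic machines with a reliable reset. The specification is reduced and has $n$ states, $k\geq2$ inputs and timeouts at most $B$. An implementation has no more states and no more timeout transitions, but its timeout values are arbitrary. Counting inputs and not waiting time, the shortest complete test suite has worst-case length $\Theta(kn^3)$ without loops, $\Theta(kn^3+n^2\log B/\log\log B)$ when the loops have distinct periods, and $\Theta((k+B)n^3)$ in general. We also determine the optimal length for each individual specification, up to a factor polynomial in its binary size. Finally, complete suites can be derived in time polynomial in this size and in the optimal length if and only if integers can be factored in polynomial time. Two states and one input suffice for the hardness.
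\end{abstract}

\section{Introduction}

One reason for specifying a system as a finite state machine (FSM) is that finitely many tests can then detect every faulty implementation of bounded size. The cost of this guarantee is known. For a reduced FSM with $n$ states and $k$ inputs, and implementations with at most $n$ states, a complete test suite needs $\Theta(kn^3)$ inputs in the worst case~\cite{Vas73,Chow78}.

Timed FSMs (TFSMs) add a clock, which is used by timed guards, by timeouts, or by both. Bresolin, El-Fakih, Villa and Yevtushenko~\cite{BEVY14,BEVY21} reduced the equivalence of such machines to that of untimed abstractions. They also showed that \emph{loops} of timeouts are what guards cannot express: without loops, timeouts have the same power as left-closed, right-open guards.

Several methods derive complete test suites for TFSMs. The method of Zhigulin et al.~\cite{ZYMC11} assumes bounds on the number of states and on the largest timeout of the implementation. Those of Tvardovskii et al.~\cite{TEY18,TY19} work through the abstraction, and Nguena Timo et al.~\cite{NPA18} use constraint solving for a given finite set of mutants. The abstraction has one state for each unit of each timeout, so a suite that covers its transitions is exponentially long when timeouts are written in binary. To our knowledge, it has not been asked which specifications actually need that many tests.

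In this paper, we answer this question for reduced, complete and deterministic specifications with timeouts at most $B$. We test against implementations with no more states and no more timeout transitions, and assume no bound on their timeout values. It turns out that only two kinds of fault make the number of inputs depend on $B$, and both concern loops. An implementation may \emph{fold} a loop, so that its period becomes a proper divisor of the correct one. It may also \emph{merge} loops of equal period into one. Our results are the following.
\begin{compactitem}
\item For $k\geq2$, the worst-case length of a shortest complete suite is $\Theta(kn^3)$ without loops, $\Theta(kn^3+n^2\log B/\log\log B)$ with loops of distinct periods, and $\Theta((k+B)n^3)$ in general. The last bound is also tight for the customary fault domain of machines with at most $n$ states and timeouts at most $B$ (Theorem~\ref{th:worst}).
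\item A ratio $\rho(M)$, read off the loops of a specification $M$, determines its optimal test length up to a factor polynomial in the size of $M$ (Theorems~\ref{th:upper} and~\ref{th:lower}).
\item Deriving complete suites in time polynomial in the size of $M$ and in the optimal length is equivalent to integer factoring (Theorem~\ref{th:factoring}).
\end{compactitem}
States and input/output transitions are verified as in the W-method~\cite{Vas73,Chow78}. Periods are verified in the way the order of a group element is verified in Lucas' test and in Pratt's primality certificates~\cite{Pratt75}. The main new step describes the merged loops that can survive a few tests (Lemma~\ref{lem:merge}).

\section{Timed FSM Models and Fault Domains}\label{sec:models}

All machines are complete and deterministic, and have at least two outputs. Numbers are written in binary. We work with timeouts only until Section~\ref{sec:comparison}.

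\subsection{TFSM with timeouts}

\begin{definition}[TFSM with timeouts~\cite{ZYMC11,BEVY14}]
A TFSM with timeouts is a tuple $M=(S,I,O,\lambda,s_0,\Delta)$ with finite sets of states $S$, inputs $I$ and outputs $O$, and initial state $s_0$. Each state $s$ has a \emph{label} $\lambda(s)\colon I\to O\times S$ and a timeout $\Delta(s)=(\sigma(s),\tau(s))\in S\times(\mathbb{N}_{\geq1}\cup\{\infty\})$.
\end{definition}

A \emph{timed state} is a pair $(s,x)$ with clock value $0\leq x<\tau(s)$. On input $i$, with $\lambda(s)(i)=(o,u)$, the machine outputs $o$ and moves to $(u,0)$. If the clock reaches $\tau(s)$ first, the machine silently moves to $(\sigma(s),0)$. We write $\max(M)$ for the largest finite timeout, or $1$ if there is none.

A state has a \emph{timeout transition} if $\tau(s)<\infty$, and is \emph{stable} otherwise. A \emph{loop} is a cycle of timeout transitions, and its \emph{period} is the sum of its timeouts. A state that is neither stable nor on a loop is \emph{transient}.

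Outputs depend only on the integer parts of the delays between inputs~\cite{BEVY14}. We therefore use integer clock values and words over $I\cup\{\One\}$, where $\One^t$ is a delay of $t$ units. The \emph{length} of a word is its number of symbols from $I$, and the \emph{response} to it is the output word produced. A word \emph{separates} states $s$ and $u$ if $(s,0)$ and $(u,0)$ respond differently to it. States are \emph{equivalent} if no word separates them, and machines are equivalent if their initial states are.

Suppose that the machine waits for $t$ units in $(s,0)$. We write $\lambda_t(s)$ for the label of the state it is then in, and $s\trans{t}u$ if it is then in the timed state $(u,0)$.

\begin{lemma}\label{lem:sep}
Two inequivalent states of a machine with $n$ states are separated by a word of length at most $n-1$. In polynomial time one can find such a word, or report that the states are equivalent.
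\end{lemma}

\begin{proof}
We use Moore's refinement~\cite{Moore56}. Let $s\equiv_j s'$ if no word of length at most $j$ separates $s$ and $s'$. Then $s\equiv_{j+1}s'$ if and only if, for all $t$ and $i$, the pairs $\lambda_t(s)(i)$ and $\lambda_t(s')(i)$ have equal outputs and $\equiv_j$-related states. So the relations stabilize at some $j\leq n-1$.

To carry out the refinement and build the words, it suffices to find, for given $s,s',u,u'$, a delay that takes $s$ into state $u$ and $s'$ into state $u'$, if there is one. The delays that take $s$ into $u$ form a possibly empty interval, or a set $\{y+jL+x\mid j\geq0,\ 0\leq x<\tau(u)\}$. This gives an integer linear program in at most three variables, and such programs are solvable in polynomial time when the number of variables is fixed~\cite{Len83}.
\end{proof}

Minimal forms of TFSMs were studied in~\cite{BTYVG18}. We use the following one.

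\begin{definition}
A machine is \emph{normal} if $\lambda(\sigma(s))\neq\lambda(s)$ whenever $\tau(s)<\infty$. It is \emph{reduced} if it is normal and its states are reachable and pairwise inequivalent.
\end{definition}

When a normal machine waits in $(s,0)$, a timeout expires at time $t\geq1$ exactly if $\lambda_{t-1}(s)\neq\lambda_t(s)$. Every machine can be \emph{normalized}: let the timeout of $s$ be the least $t$ with $\lambda_t(s)\neq\lambda(s)$ and lead to the state entered at that time, or make $s$ stable if there is no such $t$. This preserves every $\lambda_t(s)$, and hence the behavior.

To reduce a machine, keep one state from each equivalence class and redirect all transitions to these states. Then normalize, and delete the unreachable states. The result is equivalent and has no more states or timeout transitions. By Lemma~\ref{lem:sep} it is found in polynomial time. From now on the specification $M$ is reduced, with $n$ states and $k$ inputs.

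\subsection{Complete test suites}

\begin{definition}
A \emph{test suite} is a finite set of words, each applied from $(s_0,0)$ after a reliable reset. Its \emph{length} is the sum of their lengths. A machine over $I$ and $O$ \emph{passes} the suite if it gives the same responses as $M$. The suite is \emph{complete} for a class of machines if every member that passes it is equivalent to $M$.

The class $\F(M)$ consists of the machines with no more states and no more timeout transitions than $M$. For $B\geq\max(M)$, the class $\F_B(M)$ consists of the machines $N$ with at most $n$ states and $\max(N)\leq B$. The least lengths of complete suites for these classes are $\len(M)$ and $\len_B(M)$.
\end{definition}

If $M$ has no stable state, $\F(M)$ is the class of all machines with at most $n$ states. Proposition~\ref{prop:domains} will show what happens when the class is enlarged.

\begin{figure}[tbp]
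\centering
\begin{tikzpicture}[font=\footnotesize,st/.style={draw,circle,minimum size=20pt,inner sep=1pt}]
\node[st] (q0) at (0,0.8) {$q_0$};
\node[st] (q1) at (2.8,0.8) {$q_1$};
\draw[->] (-0.8,0.8) -- (q0);
\path[->] (q0) edge[loop above] node {$i/1$} ();
\path[->] (q0) edge[bend left=45] node[above] {$t=1$} (q1);
\path[->] (q1) edge node[above] {$i/0$} (q0);
\path[->] (q1) edge[bend left=45] node[below] {$t=L-1$} (q0);
\node at (1.4,-1.2) {(a) The machine $P_L$};
\begin{scope}[xshift=5.3cm]
\foreach \j/\y in {1/1.7,2/0} {
\node[st] (a\j) at (0,\y) {$a_\j$};
\node[st] (b\j) at (2.2,\y) {$b_\j$};
\path[->] (a\j) edge[bend left=15] node[above] {$L-1$} (b\j);
\path[->] (b\j) edge[bend left=15] node[below] {$1$} (a\j);}
\node at (1.1,-1.2) {(b) Twin loops};
\end{scope}
\begin{scope}[xshift=10cm]
\node[st] (c1) at (0,1.7) {$a_1$};
\node[st] (d2) at (2.6,1.7) {$b_2$};
\node[st] (c2) at (2.6,0) {$a_2$};
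\node[st] (d1) at (0,0) {$b_1$};
\path[->] (c1) edge node[above] {$x-1$} (d2);
\path[->] (d2) edge node[right] {$1$} (c2);
\path[->] (c2) edge node[below] {$L-x-1$} (d1);
\path[->] (d1) edge node[left] {$1$} (c1);
\node at (1.3,-1.2) {(c) A merge at offset $x$};
\end{scope}
\end{tikzpicture}
\caption{Loops that can be folded or merged. In (b) and (c) only timeouts are drawn.}\label{fig:loops}
\end{figure}

\paragraph{Folding and merging.}
Figure~\ref{fig:loops} illustrates the two faults. For $L\geq2$, the machine $P_L$ outputs $1$ exactly when $L$ divides the last delay. If $d$ divides $L$, then $P_d$ agrees with $P_L$ just before and just after every timeout of $P_L$. Likewise, if $a_1$ and $a_2$ have the same label, the loop in (c) differs from each loop in (b) during only one time unit per period, and the tester does not know which. The next definition measures these two effects.

\begin{definition}
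Let $\omega(L)$ be the number of distinct primes dividing $L$, and let $\omega(M)$ be the sum of $\omega(L)$ over the loops of $M$, where $L$ is the period of the loop. Two distinct loops $C,C'$ with the same period $L$ are \emph{twins}. For twins, put
\[
\ell(C,C')=\max\{\min(\tau(s),\tau(u))\mid s,u\in C\cup C',\ \lambda(s)\neq\lambda(u)\}.
\]
Let $\rho(M)$ be the largest ratio $L/\ell(C,C')$ over all pairs of twins, or $0$ if there are none.
\end{definition}

Thus $\rho(M)$ is large when two loops of equal period show one and the same label almost all the time.

\section{Deriving Complete Test Suites}\label{sec:upper}

We first define a suite $T(M)$. We then show that a machine that passes it has the right labels, the right periods, no merged loops, and finally the right transient timeouts.

\paragraph{The test suite.}
Fix a spanning tree of the transitions of $M$, directed away from $s_0$. It gives \emph{access words} $\alpha_s$ of length less than $n$ that lead to $(s,0)$. The word $\alpha_{s_0}$ is empty, and every other $\alpha_s$ is $\alpha_ui$ or $\alpha_u\One^{\tau(u)}$, where $u$ is the parent of $s$.

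Let $W$ contain the empty word and separate every two states. Let $V$ consist of words that \emph{begin with an input} and separate every two states with different labels. Choosing words by Lemma~\ref{lem:sep}, each of which splits a class of states not yet separated, we get sets of at most $n$ words of length at most $n$. The response to a word of $V$ depends only on the current label, and not on the clock. For distinct labels $\beta,\gamma$ of $M$, let $v(\beta,\gamma)\in V$ separate them. Put
\[
\probe(s,t)=\alpha_s\One^tV,\qquad
\chk(s,t)=\probe(s,t-1)\cup\probe(s,t)\cup\alpha_s\One^tW .
\]

Choose one state on each loop. These states and the stable states are the \emph{roots}. Waiting in $(s,0)$, the machine meets exactly one root, the \emph{root of $s$}. Let $h(s)$ be the first time at which it does so.

Let $r$ be the root of a loop of period $L$, and let $d$ be a proper divisor of $L$. Then
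\begin{equation}\label{eq:period}
\lambda_t(r)\neq\lambda_{t+d}(r)\quad\text{for some }t<L.
\end{equation}
Otherwise the sequence $\lambda_t(r)$ has period $d$, and $\lambda_{d-1}(r)=\lambda_{L-1}(r)\neq\lambda_L(r)=\lambda_d(r)$. So $r\trans{d}u$ for some $u\neq r$. This state has the same sequence of labels as $r$ and is equivalent to it, a contradiction.

\begin{definition}
The suite $T(M)$ is the union of the following sets.
\begin{compactitem}
\item[$T_1$:] $\alpha_sV\cup\alpha_sW\cup\alpha_sIW$, for every state $s$.
\item[$T_2$:] $\chk(s,\tau(s))$, for every $s$ with $\tau(s)<\infty$.
\item[$T_3$:] For every loop, with root $r$ and period $L$, and every prime $p\mid L$: the two words $\alpha_r\One^tv$ and $\alpha_r\One^{t+d}v$, where $d=L/p$, the time $t$ is chosen by~\eqref{eq:period}, and $v=v(\lambda_t(r),\lambda_{t+d}(r))$.
\item[$T_4$:] For every transient $s$ whose root $r$ is on a loop, of period $L$: the set $\chk(r,t)$, where $1\leq t\leq L$ and $t\equiv-h(s)\pmod L$, and also $\chk(s,h(s)-L)$ if $h(s)>L$.
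\item[$T_5$:] The word $\alpha_s\One^{h(s)-h(u)}v(\lambda(s),\lambda(u))$, for every transient $s$ and every $u$ with the same root such that $\lambda(u)\neq\lambda(s)$ and $0<h(s)-h(u)<\tau(s)$.
\item[$T_6$:] For every loop $C$ that has a twin, with root $r$ and period $L$: the sets $\probe(r,t)$ for all multiples $t$ of $\delta(C)$ with $0\leq t<L$. Here $\delta(C)$ is the minimum of $\lceil L/n\rceil$ and of $\ell(C,C')$ over the twins $C'$ of $C$.
\end{compactitem}
\end{definition}

\paragraph{Completeness.}
The symbols $\lambda',\sigma',\tau',h'$ refer to an implementation $N$.

\begin{lemma}\label{lem:ident}
Let $N$ be a normal machine with at most $n$ states that passes $T_1\cup T_2$. Then its states can be renamed so that $N$ has the same states, initial state and labels as $M$, and the following hold.
\begin{compactenum}[(i)]
\item If $N$ passes $\alpha_s\One^tv$ with $v\in V$, then $v$ does not separate $\lambda_t(s)$ and $\lambda'_t(s)$ in $M$. In particular, if $N$ passes $\probe(s,t)$, then $\lambda'_t(s)=\lambda_t(s)$.
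\item If $N$ passes $\chk(s,t)$, then for every $u$ we have $s\trans{t}u$ in $N$ if and only if $s\trans{t}u$ in $M$.
\end{compactenum}
\end{lemma}

\begin{proof}
We claim that the clock of $N$ is $0$ after $\alpha_s$. This is clear if $\alpha_s$ is empty or ends with an input. Otherwise $\alpha_s=\alpha_u\One^{\tau(u)}$. By $T_2$, the responses of $N$ to $v(\lambda(u),\lambda(s))$ before and after the last time unit are different. That word begins with an input, so $N$ changes state during the last unit, and the claim follows.

By the tests $\alpha_sW$, the $n$ access words lead $N$ to $n$ different states. These are all its states, and we name them accordingly. By $T_1$, each state responds to $V\cup W$ in the same way in both machines. So the tests $\alpha_sIW$ show that all outputs and all targets of inputs agree.

For (i), let $N$ be in state $u$ after $\alpha_s\One^t$. Its response to $v$ is that of $(u,0)$ in $N$, which is that of $(u,0)$ in $M$. For (ii), the labels at times $t-1$ and $t$ agree by (i). Both machines are normal, so a timeout expires at time $t$ in both or in neither. If it does, both clocks are $0$, and $W$ identifies the state entered.
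\end{proof}

An equivalent machine passes every test. Hence \emph{a normal machine with at most $n$ states that is equivalent to $M$ is isomorphic to $M$}, where $\sigma$ is ignored on stable states.

For the next two lemmas, let $N\in\F(M)$ be normal, pass $T(M)$, and be renamed as in Lemma~\ref{lem:ident}. By $T_2$, every timeout transition of $M$ is a path of timeouts in $N$ of the same duration. Thus
\begin{equation}\label{eq:refine}
s\trans{t}u\text{ in }M\quad\Longrightarrow\quad s\trans{t}u\text{ in }N,
\end{equation}
and $\tau'(s)\leq\tau(s)$ for all $s$. Since $N$ has no more timeout transitions than $M$, the two machines have the same stable states.

\begin{lemma}\label{lem:period}
Every loop of $M$ is contained in a loop of $N$ with the same period, and every loop of $N$ is a union of loops of $M$.
\end{lemma}

\begin{proof}
Let $C$ be a loop of $M$ with root $r$ and period $L$. By~\eqref{eq:refine}, $C$ is contained in a loop of $N$ whose period $L'$ divides $L$. If $L'<L$, then $L'$ divides $L/p$ for some prime $p\mid L$. The two tests of $T_3$ for $p$ then apply $v$ in the same timed state of $N$. They expect different responses, so $N$ fails one of them. Hence $L'=L$.

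It remains to show that no transient state $s$ of $M$ lies on a loop of $N$. If it does, then by~\eqref{eq:refine} its root $r$ lies on the same loop. So $r$ is not stable, and that loop has the period $L$ of the loop of $r$ in $M$. Then $r\trans{t}s$ in $N$ for every $t\geq0$ with $t\equiv-h(s)\pmod L$. By $T_4$ we get $r\trans{t}s$ in $M$ for one such $t$, so $s$ is not transient.
\end{proof}

The next proof shows that merged loops must share a background label, and that at any time at most one of them shows another label. The probes of $T_6$ are dense enough to detect this.

\begin{lemma}\label{lem:merge}
No loop of $N$ contains two loops of $M$.
\end{lemma}

\begin{proof}
Suppose that a loop $D$ of $N$, of period $L$, is the union of loops $C_1,\dots,C_m$ of $M$ with $m\geq2$. By Lemma~\ref{lem:period} they are twins. Identify the timed states along $D$ with $\bbZ_L$, and call the point of $(s,0)$ the \emph{position} of $s$. Let $F(y)$ be the label of $N$ at the point $y$. Let $f_j(y)=\lambda_t(r_j)$, where $r_j$ is the root of $C_j$ and $t$ is the distance from its position to $y$.

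By~\eqref{eq:refine}, $f_j$ equals $\lambda(s)$ on the $\tau(s)$ points that start at the position of $s\in C_j$. So it changes only at positions of states of $C_j$. Call $C_j$ \emph{active} at $y$ if the state of $N$ at $y$ belongs to $C_j$. We use three facts.
\begin{compactenum}[(a)]
\item If $C_j$ is active at $y$, then $F(y)=f_j(y)$. This holds because $\tau'\leq\tau$.
\item If $y$ is the position of $s\in C_j$, then $F(y-1)=f_j(y-1)$. This follows from $\probe(u,\tau(u)-1)\subseteq T_2$, where $u$ precedes $s$ in $C_j$.
\item Among any $\delta(C_j)$ consecutive points there is one where $F=f_j$. This follows from $T_6$.
\end{compactenum}

Some state of $D$ occupies in $N$ an arc $J$ of at least $\lceil L/n\rceil$ points. Let $\beta$ be its label. Only the first point of $J$ is a position, so every $f_j$ is constant on $J$. By (c), every $f_j$ equals $\beta$ on $J$.

We claim that \emph{$f_j(y)=\beta$ whenever $C_j$ is not active at $y$}. This holds on $J$, and we proceed around the loop from $y-1$ to $y$. If $C_j$ is not active at $y$, then $f_j(y)=f_j(y-1)$. So the only case to consider is that $C_j$ is active at $y-1$ and another loop $C_l$ is active at $y$. Then $y$ is the position of a state of $C_l$. By (a), (b) and the claim at $y-1$,
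\[
f_j(y)=f_j(y-1)=F(y-1)=f_l(y-1)=\beta .
\]

By the definition of $\ell$, some $s\in C_1\cup C_2$ has $\lambda(s)\neq\beta$ and $\tau(s)\geq\ell(C_1,C_2)$. Say $s\in C_1$. On the $\tau(s)\geq\delta(C_2)$ points that start at its position we have $f_1\neq\beta$. By the claim, $C_1$ is active at all these points, and so $F=f_1\neq\beta=f_2$ there. This contradicts (c) for $C_2$.
\end{proof}

\begin{theorem}\label{th:upper}
For every reduced $M$, the suite $T(M)$ is complete for $\F(M)$. Its length is
\[
O\big(kn^3+n\,\omega(M)+\min\{n^4\rho(M),\,n^3\max(M)\}\big).
\]
Given the primes that divide the periods of the loops, it can be computed in time polynomial in the size of $M$ and in $\rho(M)$.
\end{theorem}

\begin{proof}
Let $N\in\F(M)$ pass $T(M)$. Normalizing $N$ keeps it in $\F(M)$, so the lemmas above apply. By Lemmas~\ref{lem:period} and~\ref{lem:merge} and by~\eqref{eq:refine}, the two machines have the same loops, with the same timeouts on them. We may thus use the same roots in both, and by~\eqref{eq:refine} each state has the same root in both, with $h'(s)\leq h(s)$.

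Suppose $h'(s)<h(s)$. Then $s$ is transient, and in $N$ it enters its root $r$ at both times. So $r$ is on a loop, whose period $L$ divides $h(s)-h'(s)$. Hence $s\trans{h(s)-L}r$ in $N$, with $h(s)-L\geq h'(s)\geq1$. By $T_4$ the same holds in $M$, contrary to the definition of $h(s)$. Therefore $h'=h$.

Now let $s$ be transient and $u=\sigma'(s)$. Then $u$ has the same root as $s$, and $\lambda(u)\neq\lambda(s)$, and $\tau'(s)=h(s)-h(u)$. If $\tau'(s)<\tau(s)$, then $N$ fails the test of $T_5$ for $s$ and $u$, by Lemma~\ref{lem:ident}(i). So $\tau'(s)=\tau(s)$, and $\sigma'(s)=\sigma(s)$ by~\eqref{eq:refine}. Thus $N$ is isomorphic to $M$.

Every test has length at most $2n$. The sets $T_1,T_2,T_4,T_5$ contain $O(kn^2)$ tests, and $T_3$ contains at most $2\omega(M)$. The set $T_6$ is empty if there are no twins. Otherwise $\rho(M)\geq1$, and each loop has at most $\max(n,\rho(M))+1$ probes, which makes $O(n^2\rho(M))$ probes in all. Their number is also at most the sum of the periods, which is at most $n\max(M)$. A probe has at most $n$ tests, and the bound follows.

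The sets $V$ and $W$ are computed by Lemma~\ref{lem:sep}. A time $t$ as in~\eqref{eq:period} is found by comparing two step functions on $[0,L)$ with at most $n$ steps each. The rest of the construction is explicit.
\end{proof}

In the customary domain $\F_B(M)$, an implementation may also add timeouts to stable states.

\begin{proposition}\label{prop:bounded}
For every reduced $M$ and $B\geq\max(M)$, we have $\len_B(M)=O((k+B)n^3)$.
\end{proposition}

\begin{proof}
Add to $T(M)$ the sets $\probe(z,t)$ for all stable $z$ and all $t\leq2B$. Since $\omega(M)\leq nB$, the total length is as claimed. Let $N\in\F_B(M)$ pass the suite. Its normalization $N^\circ$ has the same states and the same labels $\lambda'_t(s)$, and Lemma~\ref{lem:ident} applies to $N^\circ$.

Let $z$ be stable in $M$. The new probes give $\lambda'_t(z)=\lambda(z)$ for $t\leq2B$. Suppose that $z$ has in $N$ a timeout transition to a state $u\neq z$. It expires by time $B$, so $\lambda(u)=\lambda(z)$. Then $u$ is not stable in $M$, because it is not equivalent to $z$. By $T_2$, we have $\lambda'_{\tau(u)}(u)\neq\lambda(u)$. So $\lambda'_t(z)\neq\lambda(z)$ for some $t\leq2B$, a contradiction. Hence $z$ is stable in $N^\circ$. It follows that $N^\circ\in\F(M)$, and Theorem~\ref{th:upper} applies.
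\end{proof}

\section{Lower Bounds}\label{sec:lower}

Every faulty machine built in this section lies in $\F(M)$ and has no timeout larger than $\max(M)$. The lower bounds therefore hold for both fault domains.

\subsection{Individual specifications}

\begin{theorem}\label{th:lower}
For every reduced $M$ and $B\geq\max(M)$, both $\len(M)$ and $\len_B(M)$ are at least $\rho(M)/n-n$.
\end{theorem}

\begin{proof}
We may assume that there are twins. Let $C,C'$ attain $\rho(M)=L/\ell$. Let $\beta$ be the label of a state of $C\cup C'$ with the largest timeout, and call a state of $C\cup C'$ \emph{marked} if its label is not $\beta$. A marked state has timeout at most $\ell$.

For an offset $x\in\bbZ_L$, lay out both loops on $\bbZ_L$, with the root of $C$ at $0$ and the root of $C'$ at $x$. A marked state $s$ at position $y$ has the \emph{arc} $\{y,\dots,y+\tau(s)-1\}$, and its \emph{closed arc} also contains $y+\tau(s)$. Call $x$ \emph{good} if no closed arc of $C$ meets a closed arc of $C'$. A pair of marked states $s\in C$, $u\in C'$ excludes at most $\tau(s)+\tau(u)+1\leq3\ell$ offsets. There are at most $n^2/4$ such pairs, so at least $L-n^2\ell$ offsets are good.

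Since $M$ is normal, each unmarked state follows a marked one in its loop. So every position lies in a closed arc of its own loop, and for good $x$ all positions are distinct. Define $N_x$ by joining $C\cup C'$ into one loop in the order of the positions, with the distances as timeouts. Nothing else is changed. No timeout increases, each marked state keeps its timeout transition, and each unmarked state is followed by a marked one. So $N_x$ is normal. It has one loop fewer than $M$, and by the remark after Lemma~\ref{lem:ident} it is not equivalent to $M$. At a point of its new loop, its label is $\lambda(s)$ if the point lies in the arc of a marked state $s$, and $\beta$ otherwise.

Consider the run of $M$ on a test. Say that an occurrence of an input \emph{exposes} $x$ if it is applied while $M$ is on $C$ or $C'$, at a point that, for the offset $x$, lies in an arc of the other loop. The arcs of a loop cover at most $n\ell$ points, so an occurrence exposes at most $n\ell$ offsets.

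Starting from a common timed state $(s,0)$, the machines $M$ and $N_x$ wait in the same way until they reach $C\cup C'$. From then on they are at the same point of $\bbZ_L$. So an input that does not expose $x$ finds them with the same label. It produces the same output and leads to a common timed state with clock $0$. By induction, $N_x$ passes every test in which $x$ is not exposed. A complete suite must therefore expose all good offsets, and its length is at least $(L-n^2\ell)/(n\ell)$.
\end{proof}

We have $\omega(M)\leq n\log_2(n\max(M))$ and $\len(M)\geq1$. So Theorems~\ref{th:upper} and~\ref{th:lower} show that $\len(M)$ and $1+\rho(M)$ agree up to a factor polynomial in the size of $M$. In particular, a family of reduced specifications has complete suites of polynomial length for $\F(M)$ if and only if $\rho$ is polynomially bounded on it.

\subsection{The worst case}

\begin{theorem}\label{th:worst}
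Let $n\geq13$, $k\geq2$ and $B\geq16$. Among reduced machines $M$ with at most $n$ states, $k$ inputs and $\max(M)\leq B$, the largest value of $\len(M)$ is
\begin{compactenum}[(i)]
\item $\Theta(kn^3)$ for machines without loops;
\item $\Theta(kn^3+n^2\log B/\log\log B)$ for machines whose loops have pairwise distinct periods;
\item $\Theta((k+B)n^3)$ for arbitrary machines.
\end{compactenum}
Statement (iii) also holds for $\len_B(M)$.
\end{theorem}

\begin{proof}
We use the fact that the largest value of $\omega(L)$ for $L\leq X$ is $\Theta(\log X/\log\log X)$, and that it is attained by a product of the first primes~\cite{HW}. A loop $C$ has period at most $|C|B$, so $\omega(M)=O(n\log B/\log\log B)$. The upper bounds now follow from Theorem~\ref{th:upper} and Proposition~\ref{prop:bounded}.

For the lower bounds we follow Vasilevskii~\cite{Vas73} in forcing each test to be long and to detect only one fault. Let $m=\lfloor(n-1)/6\rfloor$, let $e,f$ be two inputs, and let $L_1,\dots,L_m\geq2$. The machine $K$ has states $p_1,\dots,p_{3m}$, $z$, and $y_j,a_j,b_j$ for $1\leq j\leq m$. The initial state is $p_1$. Every input leads to $z$ with output $0$, except for the transitions
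\[
\begin{array}{lll}
p_j\trans{e/0}p_{j+1}\ \ (j<3m),\quad & p_{3m}\trans{e/1}y_m,\quad & p_{m+j}\trans{f/0}a_j\ \ (1\leq j\leq m),\\[3pt]
y_j\trans{e/0}y_{j-1}\ \ (j>1), & y_1\trans{f/1}z, & b_j\trans{e/0}y_j\ \ (1\leq j\leq m).
\end{array}
\]
The only finite timeouts are $\Delta(a_j)=(b_j,L_j-1)$ and $\Delta(b_j)=(a_j,1)$. For (i) we omit the states $a_j,b_j$, and $f$ leads from $p_{m+j}$ to $z$.

The machine is normal and all its states are reachable. The word $e^{3m}$ separates each $p_j$ from all other states. The response to $\One^te^lf$ never ends in $1$ from $z$. It ends in $1$ from $y_j$ exactly when $l=j-1$, from $a_j$ exactly when $l=j$ and $L_j\mid t+1$, and from $b_j$ exactly when $l=j$ and $L_j\mid t$. So $K$ is reduced.

We give three families of faulty machines. Within each family, a test detects at most one member, and a test that does so has length at least $m$.

\emph{Wrong targets.} For $1\leq j,l\leq m$ and an input $i\neq e$, let $i$ lead from $p_{2m+j}$ to $y_l$ in place of $z$. This fault is detected exactly by the tests whose inputs begin with $e^{2m+j-1}ie^{l-1}f$. The family has $(k-1)m^2$ members, which gives $\Omega(kn^3)$ in all three cases.

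\emph{Folded loops.} If $B<n^2$, the second term of (ii) is $O(n^3)$, and (ii) follows from (i). Otherwise let $Q\geq6$ be the largest product of the first primes that is at most $\sqrt B$. Take $L_j=jQ\leq B$. For each $j$ and each prime $p\mid Q$, replace $\tau(a_j)$ by $L_j/p-1$. The result is not equivalent to $K$. The inputs of a detecting test begin with $e^{m+j-1}f$, and the next delay $t$ is such that $t+1$ is divisible by $L_j/p$ but not by $L_j$. Then $\gcd(t+1,L_j)=L_j/p$, so the test determines $j$ and $p$. The family has $m\,\omega(Q)$ members, which gives $\Omega(n^2\log B/\log\log B)$.

\emph{Merged loops.} Take $L_j=B$ for all $j$. For $j<l$ and $2\leq x\leq B-2$, put $\Delta(a_j)=(b_l,x-1)$ and $\Delta(a_l)=(b_j,B-x-1)$, as in Figure~\ref{fig:loops}(c). After a delay $t$ in $(a_j,0)$, the label differs from that of $K$ only if $t\equiv x-1\pmod B$, when the faulty machine is in $b_l$ and $K$ is in $a_j$. After a delay $t$ in $(a_l,0)$, it differs only if $t\equiv-x-1\pmod B$. So a test detects the fault exactly if its inputs begin with $e^{m+j-1}fe^lf$ or with $e^{m+l-1}fe^jf$, and the delay after the first $f$ is the corresponding one. The test determines $j$, $l$ and $x$. The family has $\binom m2(B-3)$ members, which gives $\Omega(Bn^3)$.
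\end{proof}

\subsection{Test derivation and integer factoring}

Theorem~\ref{th:upper} needs the primes that divide the periods. The machine $P_L$ of Figure~\ref{fig:loops} shows that no method can do without them.

\begin{lemma}\label{lem:primes}
Let $T$ be a suite for $P_L$ that is complete for $\F(P_L)$ or for $\F_{L-1}(P_L)$. For every prime $p\mid L$, some input in $T$ is applied after a delay $t$ with $\gcd(t,L)=L/p$.
\end{lemma}

\begin{proof}
Let $P_1$ be the machine with one stable state that always outputs $1$. The machine $P_{L/p}$ belongs to both classes and is not equivalent to $P_L$. The two machines give different outputs only after a delay that is divisible by $L/p$ and not by $L$.
\end{proof}

Together with Theorem~\ref{th:upper}, this gives $\len(P_L)=\Theta(\omega(L))$. So $P_L$ has very short complete suites, but each complete suite reveals the prime factors of $L$.

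\begin{theorem}\label{th:factoring}
The following statements are equivalent.
\begin{compactenum}[(i)]
\item Integers can be factored in polynomial time.
\item Given a reduced $M$, a suite complete for $\F(M)$ can be computed in time polynomial in the size of $M$ and in $\len(M)$.
\item Given $L\geq2$, a suite for $P_L$ that is complete for $\F_{L-1}(P_L)$ can be computed in time polynomial in $\log L$.
\end{compactenum}
\end{theorem}

\begin{proof}
Assume (i). Factor the periods and compute $T(M)$ by Theorem~\ref{th:upper}. By Theorem~\ref{th:lower} we have $\rho(M)\leq n(\len(M)+n)$, so (ii) holds.

Statement (ii) implies (iii), since $P_L$ is reduced, $\len(P_L)=O(\log L)$ and $\F_{L-1}(P_L)\subseteq\F(P_L)$.

Assume (iii). Compute the suite, and list the numbers $L/\gcd(t,L)$ that exceed $1$, for all delays $t$ in it. They all divide $L$, and by Lemma~\ref{lem:primes} they include every prime divisor of $L$. So the prime divisors are the entries that are minimal under divisibility.
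\end{proof}

\section{Comparison of Fault Domains and TFSM Models}\label{sec:comparison}

We first show why the fault domain was restricted. Without a bound on either the number or the values of the timeouts, complete suites need not exist. With two extra states, every unit of every timeout has to be tested.

\begin{proposition}\label{prop:domains}
Let $M$ be reduced.
\begin{compactenum}[(i)]
\item If $n\geq2$ and $M$ has a stable state, then no suite is complete for the class of all machines with $n$ states.
\item A suite that is complete for the machines with at most two more states and two more timeout transitions than $M$ has length at least $k\sum_{\tau(s)<\infty}\tau(s)$.
\end{compactenum}
\end{proposition}

\begin{proof}
(i) Let $z$ be stable. Some state $u$ has another label, since otherwise all states would be equivalent. Give $z$ a timeout to $u$ that exceeds every delay in the suite. The new machine passes. It is normal and not isomorphic to $M$, so it is not equivalent to $M$.

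(ii) Fix $s$ with $\tau(s)<\infty$, a clock value $x<\tau(s)$ and an input $i$. Split $s$ into at most three consecutive states, for the clock values below, equal to and above $x$. In the state for $x$, change the output of $i$. This fault is detected exactly by the tests that apply $i$ while $M$ is in $(s,x)$.
\end{proof}

\paragraph{Timed guards.}
The results carry over to the other two models of~\cite{BEVY14}, provided that the size of a machine is measured after translating it into timeouts. In these models each input/output transition has a guard, an interval with integer or infinite endpoints that must contain the clock value. As in~\cite{BEVY21}, delays may be zero.

We use the encoding of delays from~\cite{BEVY14}: let $\kappa(t)=2t$ for integer $t$, and $\kappa(t)=2\lfloor t\rfloor+1$ otherwise. Every guard is the preimage under $\kappa$ of an interval of integers. Given a machine $G$ with guards and timeouts, cut the range $0\leq x<2\tau(s)$ of each state $s$ at the left ends of these intervals. The pieces are the states of a machine $\widehat G$ with timeouts only. The timeout of a piece is its size. It leads to the next piece of $s$ or, from the last piece, to the first piece of $\sigma(s)$. Inputs act as in $G$ and lead to first pieces.

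Since $\kappa(t+j)=\kappa(t)+2j$ for integer $j$, the machine $G$ responds to delays $t_1,t_2,\dots$ as $\widehat G$ responds to $\kappa(t_1),\kappa(t_2),\dots$. Let $M_G$ be the reduced form of $\widehat G$. Its number of states is at most the number of input/output transitions of $G$. Let $\mathcal G(G)$ be the class of machines $G'$ with guards and timeouts for which $\widehat{G'}$ is equivalent to a member of $\F(M_G)$.

\begin{proposition}\label{prop:guards}
Halving all delays in $T(M_G)$ gives a suite for $G$ that is complete for $\mathcal G(G)$. If $G$ has guards only, with $k$ inputs and $q$ transitions, then this suite has length $O(kq^3)$ and is computable in polynomial time.
\end{proposition}

\begin{proof}
We have $\kappa(d/2)=d$. So if $G'\in\mathcal G(G)$ passes the halved suite, then $\widehat{G'}$ passes $T(M_G)$. By Theorem~\ref{th:upper}, $\widehat{G'}$ is equivalent to $\widehat G$, and hence $G'$ is equivalent to $G$.

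If $G$ has guards only, the response of a state of $\widehat G$ to $\One^tw$ does not depend on $t$ once $t$ is large. The same then holds in $M_G$. On a loop of a reduced machine the label changes infinitely often, and $V$ detects each change. So $M_G$ has no loops, and Theorem~\ref{th:upper} gives both bounds.
\end{proof}

Conversely, let $G$ be a reduced machine with timeouts only. Then $\widehat G$ is $G$ with all timeouts doubled, so $\F(G)\subseteq\mathcal G(G)$. The lower bounds of Section~\ref{sec:lower} therefore hold in the model with both guards and timeouts. Table~\ref{tab:summary} collects the results for timeouts.

\begin{table}[tbp]
\centering\small
\begin{tabular}{lll}
\hline
Loops of the specification & Worst-case length & Deriving a complete suite\\
\hline
none & $\Theta(kn^3)$ & polynomial time\\
distinct periods & $\Theta(kn^3+n^2\log B/\log\log B)$ & equivalent to factoring\\
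arbitrary & $\Theta((k+B)n^3)$ & output may be exponential\\
\hline
\end{tabular}
\caption{Testing a reduced TFSM with timeouts $M$ against $\F(M)$.}\label{tab:summary}
\end{table}

\section{Conclusions}

Timeout loops were known to separate timeouts from guards in expressive power. We have shown that they also decide the cost of testing, when the implementation has no more states and timeout transitions than the reduced specification. Without loops the timeout values do not affect the worst-case length. A loop adds at most two tests for each prime factor of its period, and in general these primes must be found. The length can become exponential in the binary size only if two loops of equal period show the same label almost all the time.

We counted inputs, and a cost that includes waiting time may behave differently. Our estimate for an individual specification leaves a polynomial gap, and we have no such estimate for exactly one extra state. Partial and non-deterministic machines remain open, as do fault domains that bound the numbers of states and guarded transitions of the combined model directly.

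\end{document}
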